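# Decentralized Stochastic Control with Stale Copies of the Shared Memory: A Coordinator without Common Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the partial history sharing model of Nayyar, Mahajan and Teneketzis, a team problem is solved by a coordinator who knows what all controllers know in common. We ask whether this is the right thing for a coordinator to know.

First, we let each controller hold only an old copy of the shared memory, refreshed at random and unacknowledged times. There may then be no common knowledge at all. For finite alphabets and finite local memories, the problem is still equivalent to a partially observable Markov decision process (POMDP). Its decision maker sees the whole shared memory, and its state includes the plans that the controllers are still executing. This gives a structural result and a dynamic program, for a finite horizon and for discounted cost.

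Second, suppose that the controllers' data are functions of the observations alone. Among programs that use minima and sums to compute the optimal cost for every cost table, the fewest additions are always achieved by a coordinator of this kind, if its memory may be written out of time order. For pre-specified observation-sharing protocols, a max–min formula gives upper and lower bounds on that number. With two controllers, observation alphabets of size $q$ and delays $s_1\le s_2$, the correct exponent is of order $q^{\lfloor (s_1+s_2)/2\rfloor}$, apart from terms linear in the horizon. The common information approach has exponent $q^{s_2}$.

**Index Terms.** Decentralized control, team theory, information structures, common knowledge, dynamic programming.

## I. Introduction

A team of controllers with different information cannot, in general, be optimized by ordinary dynamic programming. The common information approach [1] restores a dynamic program when part of the data is kept in a shared memory. A fictitious coordinator reads this memory and tells each controller how to act on its remaining data. Every controller can reproduce the coordinator's choices because every controller reads the same memory.

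In a network, each controller has a copy of the shared memory, and copies are updated over links that delay and drop packets. A controller does not know how recent the other copies are. Such links create no common knowledge, even with acknowledgments [2]. The general common knowledge construction of [3] then has nothing to condition on, and it reduces to the designer's approach [4], which searches over entire control laws. Treatments of unreliable communication accordingly tend to preserve common knowledge by assumption. The downlinks in [5] are perfect, and the agents in [6] know whether synchronization has succeeded. The tree decompositions of team games in [7] are also built on common knowledge.

In this paper, we show that the coordinator may know more than the common information. It suffices that each controller know a *prefix* of what the coordinator knows. We then show that, within a standard model of dynamic programming, this wider class of coordinators contains a best method.

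Several ingredients have precedents. Sending a sequence of future actions to guard against later losses is the basis of packetized predictive control [8]. Replacing a measurement history by a short summary over a lossy link appears, for one linear controller, in [9]. Letting players commit to their behavior until their next synchronization is used for Petri games in [10]. Recursion (9) below is recursive conditioning [11]. The exchange argument in Theorem 3 comes from Jerrum and Snir [12] and from Komarath, Pandey and Rahul [13]. The latter determine the monotone circuit size of the homomorphism polynomial of a fixed graph, up to constants that depend on the graph. Here the information structure grows, so we need a count without such constants. The upper bound in Theorem 4 is related to dependency elimination for quantified Boolean formulas [14].

### A. A Static Team without Common Information

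A shared memory contains $m$ bits. Controller $i$, $i=1,2$, has received the first $\tau^i$ of them and chooses a binary action. Every string and every pair $(\tau^1,\tau^2)\in\{0,\dots,m\}^2$ has positive probability. The cost depends on the two actions and on a state correlated with these data.

Neither controller can exclude that the other has received nothing, so no nontrivial event is common knowledge. A coordinator restricted to common information must compare $4^{2^{m+1}-1}$ pairs of control laws.

Now let a coordinator read the bits one at a time. After each prefix, it chooses the action that each controller will take *if that prefix is its copy*. When the string ends, only the actions chosen for its $m+1$ prefixes matter. Backward induction therefore evaluates $2^m4^{m+1}$ terminal cases. For $m=10$, this is $2^{32}$ in place of $2^{4094}$.

The solution is exact. The coordinator knows more than the controllers, but a choice made after a prefix is used only by a controller who holds that prefix.

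### B. Contributions of the Paper

1. For teams with finite alphabets, finite local memories and stale copies, we obtain a structural result and a dynamic program (Theorems 1, 2 and 5). Staleness may be unbounded and may depend on the state and on past actions. The results of [1] are the case of fresh copies.
2. For data that are functions of the observations, we determine the exact number of additions needed by a $(\min,+)$ program that works for all cost tables. A coordinator attains it (Theorem 3).
3. For pre-specified observation-sharing protocols, we bound this number on both sides by an explicit quantity (Theorem 4). It shows that the prescriptions of [1] have the right size for symmetric delayed and periodic sharing, but not for unequal delays (Corollaries 4 and 5).

### C. Notation

Subscripts index time and superscripts index controllers or caches. Bold letters collect all controllers. We write $X_{a:b}$ for $(X_a,\dots,X_b)$ and omit entries with indices below 1.

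### D. Organization

Section II gives the model and Section III solves it. Section IV proves the optimality of coordinators. Section V treats the infinite horizon, and Section VI concludes. The longer proofs are in the appendices.

## II. Problem Formulation

### A. Basic Model: Stale Copy Information Structure

*1) The dynamic system.* There are $n$ controllers. The state and the observations satisfy
$$X_{t+1}=f(X_t,\mathbf U_t,W^0_t),\qquad Y^i_t=h^i(X_t,W^i_t).$$
The initial state and all noise variables are independent, and each noise sequence is identically distributed. All variables take values in finite sets.

*2) Local and shared memories.* Controller $i$ has a local memory $M^i_t$ with values in a finite set and a fixed initial value. After acting, it posts $Z^i_t$ and updates its memory by pre-specified maps:
$$Z^i_t=\zeta^i(M^i_t,Y^i_t,U^i_t),\qquad M^i_{t+1}=\mu^i(M^i_t,Y^i_t,U^i_t).$$
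The shared memory is the string $C_t=\mathbf Z_{1:t-1}$. Over a finite horizon, time-varying models are included by adding a counter to the state and to the local memories.

*3) Copies of the shared memory.* There are $R\ge n$ caches. Cache $r$ holds $C_{\tau^r_t}$, where $\tau^r_t\le t$ is its *stamp*. The state $X_t$ determines a routing map $\rho_t:\{1,\dots,R\}\to\{0,\dots,R\}$. We set $\tau^r_1=1$ and, for $t\ge2$,
$$\tau^r_t=\begin{cases}t,&\rho_t(r)=0,\\ \tau^{\rho_t(r)}_{t-1},&\text{otherwise.}\end{cases}\tag{1}$$
Thus a cache is refreshed, keeps its contents, or copies another cache. Random link failures are components of the state.

*4) Data available at the controller.* Controller $i$ reads cache $i$. It counts the age of its copy up to a given limit $H\in\{0,1,\dots,\infty\}$, so that it knows $A^i_t=\min(t-\tau^i_t,H)$. Its action is
$$U^i_t=g^i\big(Y^i_t,M^i_t,A^i_t,C_{\tau^i_t}\big).\tag{2}$$
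The length of a copy reveals its stamp. For $H=\infty$, (2) is therefore an arbitrary time-varying function of the observation, the local memory and the copy. For $H=0$, the controller has no separate clock.

*5) The optimization problem.*

**Problem 1.** Given a horizon $T$, a factor $\beta\in(0,1]$ and a cost $l\ge0$, choose $\mathbf g$ to minimize
$$J(\mathbf g)=\mathbb E\sum_{t=1}^T\beta^{t-1}l(X_t,\mathbf U_t).$$

Until Section V, the horizon is finite, and we may assume $H\le T-1$.

### B. Special Cases: The Models

*1) Partial history sharing.* If $\rho_t\equiv0$, all copies are fresh. This contains the model of [1].

*2) Lossy broadcast.* A sensor, modeled as a controller with one action, posts its observations. At each time it transmits the shared memory to two or more remote controllers, which have no local data. Each transmission fails independently with a probability in $(0,1)$. The sensor may also post which transmissions succeeded. In that case, for $H\geq T-1$, the remote controllers have perfect recall.

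Under any strategy, the remote controllers have no nontrivial common knowledge at time $t$. To see this, take an outcome and delete one most recent successful delivery. The data of the other controllers do not change. Repeating this step links every outcome to one with no deliveries, and the remote controllers cannot distinguish between such outcomes.

*3) Relays and gossip.* Additional caches model packets in transit. Copying between caches models controllers that forward their copies to each other.

*4) Unequal delays.* Two controllers recall everything, and $Y^i_t$ reaches the other controller at time $t+s_i$, where $1\le s_1\le s_2$. Their data at time $t$ are
$$(Y^1_{1:t},Y^2_{1:t-s_2})\quad\text{and}\quad(Y^1_{1:t-s_1},Y^2_{1:t}).\tag{3}$$
Sending actions with the same delays adds nothing, since by induction the receiver can recompute them.

Structure (3) is covered by [1], but it has a second description. Let $D=\lfloor(s_2-s_1)/2\rfloor$ and let the shared memory contain
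$$(Y^1_{1:t-s_1},\,Y^2_{1:t-s_2+D}).$$
Controller 2 reads a fresh copy and has its last $s_2-D$ observations locally. Controller 1 reads through a chain of caches with lag $D$ and has its last $s_1+D$ observations locally. These are exactly the data in (3). We may take $H=0$, because during the first $D+1$ steps the number of observations stored by controller 1 reveals the time.

## III. Main Results

We follow the five stages of [1]. The differences lie in what the coordinator chooses and in what the state must record.

### Stage 1: The coordinated system

A *plan* is a family $\gamma=(\gamma^i_a)$, indexed by controllers $i$ and ages $0\le a\le H$, of maps $\gamma^i_a:\mathcal Y^i\times\mathcal M^i\to\mathcal U^i$. Let $\mathcal G$ be the set of plans. Define the shift $\sigma$ on $\mathcal G$ by
$$(\sigma\gamma)^i_a=\gamma^i_{\min(a+1,H)}.$$

At time $t$, the coordinator sees $C_t$ and chooses a plan $\Gamma_t=d_t(C_t,\Gamma_{1:t-1})$. The plan is attached to $C_t$ and travels with it through the caches. The remaining plan in cache $r$ is
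$$P^r_t=\sigma^{\,t-\tau^r_t}\,\Gamma_{\tau^r_t},$$
and controller $i$ takes the action
$$U^i_t=(P^i_t)^i_0(Y^i_t,M^i_t).\tag{4}$$

**Problem 2.** Choose $\mathbf d$ to minimize the expected cost $\hat J(\mathbf d)$ of this system.

### Stage 2: The coordinated system as a POMDP

Define the *backlog* of cache $r$ by
$$B^r_t=\begin{cases}*,&\tau^r_t=t,\\ P^r_t,&\tau^r_t<t.\end{cases}$$
Let $B_t=(B^1_t,\dots,B^R_t)$ and $S_t=(X_t,\mathbf Y_t,\mathbf M_t,B_t)$. The stamps are not part of $S_t$.

**Lemma 1.** *There are functions $F$ and $\tilde l$, independent of $t$ and $\mathbf d$, such that*
$$(S_{t+1},\mathbf Z_t)=F(S_t,\Gamma_t,W^0_t,\mathbf W_{t+1}),\qquad l(X_t,\mathbf U_t)=\tilde l(S_t,\Gamma_t).$$

*Proof.* We have $P^r_t=\Gamma_t$ if $B^r_t=*$, and $P^r_t=B^r_t$ otherwise. So $(S_t,\Gamma_t)$ determines every $P^r_t$. By (4), it determines $\mathbf U_t$, and hence the cost, $\mathbf Z_t$ and $\mathbf M_{t+1}$. Together with the noise, it determines $X_{t+1}$, $\mathbf Y_{t+1}$ and $\rho_{t+1}$. Finally, (1) gives
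$$B^r_{t+1}=\begin{cases}*,&\rho_{t+1}(r)=0,\\ \sigma P^{\rho_{t+1}(r)}_t,&\text{otherwise.}\end{cases}\qquad\blacksquare$$

The noise $(W^0_t,\mathbf W_{t+1})$ is independent of $(S_{1:t},C_t,\Gamma_{1:t})$. Problem 2 is therefore a POMDP with state $S_t$, action $\Gamma_t$ and observation $\mathbf Z_{t-1}$. For $H<\infty$, its spaces are finite and do not grow with time.

### Stage 3: Structural result and dynamic program for the coordinated system

Let $\kappa(s',z\mid s,\gamma)$ be the kernel induced by $F$, and put
$$\Pi_t=\mathbb P(S_t\in\cdot\mid C_t,\Gamma_{1:t-1}).$$
Bayes' rule gives $\Pi_{t+1}=\eta(\Pi_t,\Gamma_t,\mathbf Z_t)$, where
$$p(z\mid\pi,\gamma)=\sum_{s,s'}\pi(s)\kappa(s',z\mid s,\gamma),\qquad \eta(\pi,\gamma,z)(s')=\frac{\sum_s\pi(s)\kappa(s',z\mid s,\gamma)}{p(z\mid\pi,\gamma)}.$$
When the denominator vanishes, set $\eta(\pi,\gamma,z)=\pi$. Write $\tilde l(\pi,\gamma)=\sum_s\pi(s)\tilde l(s,\gamma)$. The standard theorem for finite POMDPs [15] now reads as follows.

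**Proposition 1.** *Let $V_{T+1}=0$ and*
$$V_t(\pi)=\min_{\gamma\in\mathcal G}\Big\{\tilde l(\pi,\gamma)+\beta\sum_zp(z\mid\pi,\gamma)\,V_{t+1}\big(\eta(\pi,\gamma,z)\big)\Big\}.\tag{5}$$
*If $\psi_t(\pi)$ is a minimizer in (5), then $\Gamma_t=\psi_t(\Pi_t)$ is optimal for Problem 2, with cost $V_1(\Pi_1)$.*

### Stage 4: Equivalence between the two models

**Proposition 2.** *Problems 1 and 2 have the same achievable costs. Strategies correspond through*
$$g^i(y,m,a,c)=d(c)^i_a(y,m),\tag{6}$$
*where $d(c)$ is the plan chosen when the shared memory equals $c$.*

*Proof.* Earlier values of the shared memory are prefixes of its current value. By recursive substitution, any coordination strategy can therefore be written as $\Gamma_t=d(C_t)$. Equation (6) is a bijection between such maps $d$ and control strategies.

Since $(\sigma^k\gamma)^i_0=\gamma^i_{\min(k,H)}$, the action in (4) is
$$d\big(C_{\tau^i_t}\big)^i_{A^i_t}(Y^i_t,M^i_t).$$
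By (6), this is the action in (2). For each realization of the initial state and the noise, induction on $t$ shows that the two systems have the same trajectory. $\blacksquare$

### Stage 5: Structural result and dynamic program for the basic model

Propositions 1 and 2 give the following two theorems.

**Theorem 1 (Structural Result).** *Problem 1 has an optimal strategy of the form*
$$U^i_t=\hat g^i_\tau\big(Y^i_t,M^i_t,A^i_t,\Pi_\tau\big),\qquad\tau=\tau^i_t.\tag{7}$$
*Controller $i$ can compute $\Pi_\tau$ from its own copy.*

**Theorem 2 (Dynamic Programming Decomposition).** *The optimal cost of Problem 1 is $V_1(\Pi_1)$, where $V_t$ is given by (5). It is attained in (7) by*
$$\hat g^i_\tau(y,m,a,\pi)=\psi_\tau(\pi)^i_a(y,m).$$

In particular, if the node that stores the shared memory sends only the plan and its age counter, optimal performance is unchanged.

### A. Comparison with the Common Information Approach

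In (7), the controllers act on different beliefs, and a controller need not know which beliefs the others hold. Their behavior is consistent because each plan is chosen with the older plans taken into account.

The backlog cannot be dropped from the state, even if the stamps are put in its place. Let $T=3$, and let $\xi,\theta$ be independent fair bits. Controller 1 observes and posts $\xi$ at time 1 and $\theta$ at time 2. There are no other local data. Cache 1 is always fresh, while cache 2 is refreshed at time 2 but not at time 3. The final state equals $\xi$ if $\theta=1$ and is blank otherwise. A unit cost is incurred at time 3 if the actions differ, or if the state is not blank and differs from $U^2_3$.

Zero cost is achievable, and it forces $U^1_3=U^2_3=\xi$. But when $\theta=0$, the conditional law of the state, local data and stamps given $C_3$ is the same for both values of $\xi$.

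General finite-horizon decentralized control is NEXP-complete [16]. Stale copies do not lead to that complexity.

**Corollary 1.** *Suppose that the model is given by explicit tables with rational entries and that $T$ is given in unary. Deciding whether the optimal cost of Problem 1 is at most a given rational number is PSPACE-complete.*

*Proof.* Multiply (5) by the probability of the current string $c$. The resulting recursion is indexed by $c$ and the previous plans. Its stage term is $\mathbb E[l(X_t,\mathbf U_t)\mathbf 1\{C_t=c\}]$, computed with those plans and the current one held fixed.

Evaluate the recursion depth first. There are $T$ levels, each storing one plan and one symbol. A plan has polynomial size. The stage term is a sum over noise sequences and can be computed in polynomial space. All numbers have polynomial length. Hardness follows because finite-horizon POMDPs are a special case and are PSPACE-hard [17]. $\blacksquare$

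### B. Special Cases: The Results

With fresh copies the backlog is constant, and Theorems 1 and 2 reduce to those of [1].

**Corollary 2.** *In the lossy broadcast model, suppose that the sensor observes and posts the full state, including the delivery outcomes. Then $\Pi_t$, $t\geq2$, is a function of $X_{t-1}$ and the plans held at time $t-1$. Hence (5) is the dynamic program of a finite, fully observed Markov decision process.*

*Proof.* The string $C_t$ determines all stamps up to time $t-1$, and hence the plans held at that time. It also determines $S_{t-1}$. Apply Lemma 1. $\blacksquare$

**Corollary 3.** *With unequal delays, there are optimal strategies of the form*
$$U^1_t=\hat g^1_t\big(Y^1_{t-s_1-D+1:t},\,\Pi_{\max(t-D,1)}\big),\qquad U^2_t=\hat g^2_t\big(Y^2_{t-s_2+D+1:t},\,\Pi_t\big).$$

This is Theorem 1 for the second description of (3). Its prescriptions involve at most $\lceil(s_1+s_2)/2\rceil$ observations, whereas those of [1] involve $s_2$. In exchange, the belief records the plans in transit. The next section shows that there is a net saving in the worst case.

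## IV. Optimality of Coordinators

We now ask whether some other recursion could do better than every coordinator. Throughout this section, the controllers' data are functions of the observations. Stamps may be counted among the observations. Delayed and periodic sharing are included, because the shared actions can be recomputed.

### A. Programs and Ledgers

Let $\Omega$, with $|\Omega|\ge2$, be the finite set of observation records. There are $K$ decisions, one for each controller and time. Each takes values in a set $\mathcal U$ of size $\nu\ge2$.

The data of a decision partition $\Omega$ into *cells*. Cells of different decisions are regarded as distinct even if they coincide as sets. A strategy $g$ assigns an action to every cell, and $g(\omega)\in\mathcal U^K$ lists the actions taken on record $\omega$. For a table $c:\Omega\times\mathcal U^K\to[0,\infty)$, put
$$\operatorname{opt}(c)=\min_g\sum_{\omega\in\Omega}c(\omega,g(\omega)).\tag{8}$$

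Every dynamic problem with such data has this form. Let $c(\omega,u)$ be the expectation of the total cost times the indicator of the record $\omega$, when the actions $u$ are applied in open loop. By causality, the closed-loop record is $\omega$ exactly when the open-loop actions $g(\omega)$ produce $\omega$. So the sum in (8) is $J(g)$. Conversely, when the record is a list of freely varying observations, every table arises. Take a system that draws the observations uniformly, stores its history, and charges $|\Omega|c$ at the end.

A *$(\min,+)$ program* is a fixed circuit whose inputs are the entries of $c$. Each gate takes the minimum or the sum of two earlier values. Let $N^*$ be the least number of sum gates in a program that outputs $\operatorname{opt}(c)$ for every table $c$. The recursion of [1] is such a program, once beliefs are left unnormalized and costs are collected at the end. So is the recursion of Section I-A.

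A *ledger* $\mathcal T$ is a rooted tree whose leaves are the records and whose internal nodes each have two children. We identify a node with the set of records below it. A ledger is thus a shared memory that spells out $\omega$ bit by bit, not necessarily in time order. A decision maker in cell $Q$ knows the prefix given by the smallest node that contains $Q$. The coordinator chooses the action for $Q$ at that node.

Let $\partial v$ be the set of cells that meet both $v$ and its complement. For a node $v$ with children $v',v''$, let
$$L(v)=\partial v'\cup\partial v''.$$
These *live* cells are the ones that meet $v$ and lie in neither child. The cells in $\partial v$ form the backlog, and those in $L(v)\setminus\partial v$ are prescribed at $v$.

For $b\in\mathcal U^{\partial v}$, let $\Phi(v,b)$ be the least total cost of the records in $v$ among strategies that agree with $b$. A cell that meets $v$ and is not live affects only one child. Hence
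$$\Phi(v,b)=\min_{a\in\mathcal U^{L(v)}:\ a|_{\partial v}=b}\big\{\Phi(v',a|_{\partial v'})+\Phi(v'',a|_{\partial v''})\big\}.\tag{9}$$
At a leaf, $\Phi$ is a minimum of entries of $c$. At the root, it equals $\operatorname{opt}(c)$. The number of additions in (9) is
$$N(\mathcal T)=\sum_{v\text{ internal}}\nu^{|L(v)|}.$$
The number of minimum gates is at most $N(\mathcal T)$ plus the size of the table.

**Theorem 3 (Optimality of Coordinators).** *For every information structure of this section, $N^*=\min_{\mathcal T}N(\mathcal T)$.*

*Proof.* See Appendix A.

### B. Pre-specified Protocols

Now let $\Omega=\prod_{e\in E}\mathcal Y_e$, and suppose that decision $k$ sees a fixed set $I_k\subseteq E$ of the observations. This allows any pre-specified pattern of sharing and forgetting observations.

For $I\subseteq E$, write $\|I\|=\prod_{e\in I}|\mathcal Y_e|$. For a nonempty set $F$ of decisions, let $I_F=\bigcap_{k\in F}I_k$ be their common information. Define
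$$w=\max_{F\ne\emptyset}\ \min_{k\in F}\ \|I_k\setminus I_F\|.\tag{10}$$

**Theorem 4 (Optimal Exponent).** *If $w\ge2$, then*
$$\nu^{8w/9}\ \le\ N^*\ \le\ |\Omega|\,\nu^{Kw}.$$
*The value $w$, and a ledger that satisfies the upper bound, are found by the following rule. Write down the common information of the remaining decisions, remove a decision with the fewest values of private data, and repeat.*

*Proof.* See Appendix B.

For a pre-specified protocol, common information is therefore all that is needed, up to the gap between these bounds. But the decisions must be taken in the right order, which need not be the order of time. For random staleness, reordering is not enough. In Section I-A there are only two decisions, and either order begins with the choice of an entire control law.

### C. Examples

Let every observation take $q\ge2$ values.

**Corollary 4.** *For $n\ge2$ controllers with sharing delay $s\le T$, or sharing period $s\le T$, we have $w=q^s$. Hence $N^*\ge\nu^{8q^s/9}$.*

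*Proof.* For any $F$, the shared memory at the earliest time in $F$ is contained in $I_F$. A decision at that time sees at most $s$ further observations, so $w\le q^s$. Equality holds for the $n$ decisions at time $s$, when nothing has yet been shared. $\blacksquare$

The coordinator of [1] compares at most $\nu^{nq^s}$ tuples of prescriptions at a stage, once recomputable actions are omitted. So its doubly exponential dependence on $s$ is unavoidable for $(\min,+)$ programs.

**Corollary 5.** *For the structure (3) with $1\le s_1\le s_2\le T$, let $\alpha=\lfloor(s_1+s_2)/2\rfloor$. Then*
$$\nu^{8q^\alpha/9}\ \le\ N^*\ \le\ q^{2T}\,\nu^{4q^\alpha+2T}.$$

*Proof.* See Appendix C.

By comparison, the coordinator of [1] compares at least $\nu^{q^{s_2}}$ prescriptions at a single stage. In one-sided sharing, $s_1=1$ and $s_2=T$, so that controller 2 never shares. The exponent then falls from $q^T$ to order $q^{\lceil T/2\rceil}$, and no $(\min,+)$ program achieves a smaller order.

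## V. Extension to Infinite Horizon

Let $T=\infty$ and $\beta<1$. If $H=\infty$, plans are infinite sequences. Each $\Pi_t$ still has finite support, since only finitely many plans have been issued.

**Theorem 5.** *For every $H\le\infty$, there is a bounded function $V$ on finitely supported beliefs that satisfies (5) with $V_t=V_{t+1}=V$, and the minimum is attained. Any choice of minimizers $\psi$ gives an optimal strategy*
$$U^i_t=\psi\big(\Pi_{\tau^i_t}\big)^i_{A^i_t}(Y^i_t,M^i_t).$$

*Proof.* Lemma 1 and Proposition 2 hold without change. Let $\hat J(\pi,d)$ be the cost of a map $d$ from strings to plans when $S_1$ has law $\pi$.

The set of such maps is a countable product of finite sets, so it is compact. The expected cost at each time depends on finitely many coordinates of $d$. By discounting, $\hat J(\pi,\cdot)$ is continuous and attains a minimum $V(\pi)$. This minimum lies between $0$ and $\max l/(1-\beta)$.

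Let $\gamma$ be the first plan of $d$, and let $d_z$ be its continuation after $z$. Then
$$\hat J(\pi,d)=\tilde l(\pi,\gamma)+\beta\sum_zp(z\mid\pi,\gamma)\,\hat J\big(\eta(\pi,\gamma,z),d_z\big).$$
The plan $\gamma$ and the maps $d_z$ can be chosen separately. This gives the fixed point equation, with its minimum attained.

Iterate the equation $t$ times along $\psi$. The remainder is at most $\beta^t\sup V$, so $\psi$ has cost $V(\Pi_1)$. Only countably many beliefs are reached, so no measurability issue arises. $\blacksquare$

For $H<\infty$, the coordinator faces a finite POMDP, however stale the copies become. This restriction on $H$ cannot be removed.

**Proposition 3.** *For models with rational data and $T=\infty$, whether the optimal cost is zero is decidable if $H<\infty$. It is undecidable if $H=\infty$, already for two controllers. Hence, for $H=\infty$, no algorithm always produces a finite POMDP with nonnegative rational data and the same optimal cost.*

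*Proof.* In a finite discounted POMDP with nonnegative costs, the question depends only on the support of the belief. Start with all nonempty sets of states. Repeatedly delete a set unless some action has zero cost on it and leads only to supports that remain. The optimal cost is zero exactly when the initial support survives.

For $H=\infty$ we use tilings, as [16] does for a finite horizon. Given a finite set of tiles with adjacency relations $\mathcal E$ and $\mathcal N$, it is undecidable whether they tile the plane [18]. By compactness, the same holds for a quadrant.

Take two controllers whose actions are tiles and who have no observations and post only blanks. A strategy is then a pair of arrays $g^i(\tau,a)$, with $\tau\ge1$ and $a\ge0$. Both caches are refreshed up to a geometric time $\theta\ge1$. A fair coin then selects one of two cases.

* Neither cache is refreshed again. The system requires $U^1_t=U^2_t$ for $t\ge\theta$, and $(U^1_{t-1},U^1_t)\in\mathcal N$ for $t>\theta$.
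* Only cache 2 is refreshed again, and only at time $\theta+1$. The system requires $(U^1_{t-1},U^2_t)\in\mathcal E$ for $t>\theta$.

Each violation costs one. The state needs to store only the phase and the previous actions.

The cost is zero exactly when $g^1=g^2$ and, for all $\tau$ and $a$,
$$\big(g^1(\tau,a),g^1(\tau,a+1)\big)\in\mathcal N,\qquad\big(g^1(\tau,a),g^1(\tau+1,a)\big)\in\mathcal E.$$
This is a tiling of a quadrant. Since the optimum is attained, it is zero exactly when a tiling exists. $\blacksquare$

## VI. Discussion and Conclusions

The shared memory of [1] has two properties: it only grows, and everyone holds the same version of it. Dynamic programming needs only the first. If the versions are prefixes of one string, a coordinator can read the whole string and keep track of its outstanding plans.

The results have limits. A copy must be a prefix, so a memory with missing entries is not covered. Local memories are finite, and a controller remembers the arrival times of earlier copies only if they are recorded in its local memory or its copy.

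The lower bounds of Section IV concern $(\min,+)$ programs that work for every cost table. They do not exclude faster methods that exploit a small state space or a special cost. They also do not treat control sharing, where actions carry information that cannot be recomputed. Extending (10) to such protocols, and closing the factor $K$ in Theorem 4, are left open.

## Appendix A: Proof of Theorem 3

Recursion (9) gives $N^*\le\min_{\mathcal T}N(\mathcal T)$. For the converse, fix a correct program.

Define *derivations* recursively. An input is its own derivation. A derivation of a minimum gate consists of a derivation of one operand. A derivation of a sum gate consists of one derivation of each operand. Each derivation yields a nonempty multiset of inputs. The value of a gate is the least sum over the multisets that its derivations yield.

For a strategy $g$, put $m_g=\{(\omega,g(\omega)):\omega\in\Omega\}$. We need two facts.

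(i) *Every multiset derived at the output contains some $m_g$.* Set $c=0$ on its members and $c=1$ elsewhere. The output is zero, so some strategy has zero cost.

(ii) *Every $m_g$ is derived at the output.* Set $c=1$ on $m_g$ and $c=|\Omega|+1$ elsewhere. Then $\operatorname{opt}(c)=|\Omega|$. So some derived multiset has exactly $|\Omega|$ members, all in $m_g$. By (i), it equals $m_g$.

Fix a derivation $\Delta_g$ of each $m_g$. It has one leaf for each record, so its sum gates form a ledger $\mathcal T_g$.

No gate occurs twice in $\Delta_g$. Indeed, two occurrences would cover disjoint nonempty sets of records. Replacing the derivation of one by that of the other would leave a record uncovered, contrary to (i).

Suppose that a sum gate $h$ occurs in both $\Delta_g$ and $\Delta_{g'}$. Let its first operand cover the sets of records $A$ and $A'$, respectively. In $\Delta_g$, replace the derivation of this operand by the one from $\Delta_{g'}$. By (i), the result covers every record, so $A\subseteq A'$. By symmetry, $A=A'$.

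The resulting multiset has exactly $|\Omega|$ members. By (i), it equals $m_{g''}$ for a strategy $g''$ that acts as $g'$ on $A$ and as $g$ outside $A$. A cell $Q\in\partial A$ meets both sets, so
$$g'(Q)=g''(Q)=g(Q).$$
The same argument applies to the second operand. Thus all strategies whose derivations use $h$ have the same live set $L_h$ at $h$, and they agree on it.

Now draw $g$ uniformly from all strategies. Then $\mathbb P(h\in\Delta_g)\le\nu^{-|L_h|}$. Summing over the sum gates that are used,
$$\#\{\text{sum gates}\}\ \ge\ \sum_h\mathbb P(h\in\Delta_g)\,\nu^{|L_h|}\ =\ \mathbb E\,N(\mathcal T_g)\ \ge\ \min_{\mathcal T}N(\mathcal T).\qquad\blacksquare$$

## Appendix B: Proof of Theorem 4

*Upper bound.* Let $F_1$ contain all decisions. Choose $k_j\in F_j$ to minimize $\|I_k\setminus I_{F_j}\|$, call the minimum $w_j$, and put $F_{j+1}=F_j\setminus\{k_j\}$.

By (10), $w_j\le w$. Conversely, given $F$, let $j$ be the first index with $k_j\in F$. Then $F\subseteq F_j$, so $\|I_{k_j}\setminus I_F\|\le w_j$. Hence $w=\max_jw_j$.

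The sets $I_{F_j}$ increase with $j$. List the observations so that each of these sets is an initial segment. Let the ledger reveal them in that order, using any binary tree for each alphabet.

Consider an internal node $v$ and a decision $k_j$. If the observation being revealed at $v$ belongs to $I_{F_j}$, then $k_j$ sees it and all earlier ones. Each of its cells that meets $v$ then lies in one child, so none is live. Otherwise, all of $I_{F_j}$ is fixed on $v$, and at most $w_j$ cells of $k_j$ meet $v$.

Thus $|L(v)|\le Kw$. There are $|\Omega|-1$ internal nodes, which proves the bound.

*Lower bound.* Let $F$ attain the maximum in (10). Fix the observations in $I_F$, and let $\lambda$ be the uniform distribution on the remaining product set $\Omega'$. Every cell of a decision in $F$ has $\lambda$-measure at most $1/w$. Each record has measure at most $1/2$.

Take any ledger. Descend from the root, always to a child of larger measure, until the measure is at most $2/3$. This gives a node $A$, other than the root, with $1/3\le\lambda(A)\le2/3$. Let $b_k$ be the number of cells of decision $k$ that lie in $\partial A$.

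Draw $\omega$ from $\lambda$. For each $k\in F$ in turn, redraw all observations outside $I_k$, uniformly and independently. Each step preserves $\lambda$. Given the current cell of $k$, the records before and after the step are independent and uniform in its intersection with $\Omega'$.

Step $k$ can cross between $A$ and its complement only within a cell of $\partial A$. Given such a cell, it does so with probability at most $1/2$. The probability of a crossing at step $k$ is therefore at most $b_k/(2w)$.

Every observation outside $I_F$ is redrawn at least once, so the final record is independent of the first. Hence
$$\frac49\ \le\ 2\lambda(A)\big(1-\lambda(A)\big)\ \le\ \frac1{2w}\sum_{k\in F}b_k\ \le\ \frac{|\partial A|}{2w}.$$
All cells of $\partial A$ are live at the parent of $A$. So $N(\mathcal T)\ge\nu^{8w/9}$ for every ledger, and Theorem 3 completes the proof. $\blacksquare$

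## Appendix C: Proof of Corollary 5

*Lower bound.* Recall that $D=\lfloor(s_2-s_1)/2\rfloor$. Let $F$ consist of controller 1 at time $s_2$ and controller 2 at time $s_2-D$. Their common information is $Y^1_{1:s_2-D-s_1}$. Beyond it, they see $s_1+D=\alpha$ and $s_2-D\ge\alpha$ observations, respectively. So $w\ge q^\alpha$, and Theorem 4 applies.

*Upper bound.* Put $\delta=s_2-\alpha$. In round $k=1,2,\dots$, let the ledger reveal $Y^2_{k-\delta}$ and then $Y^1_k$, omitting indices outside $\{1,\dots,T\}$.

At time $t$, controller 1 knows the list through round $t-\alpha$. Its other data are at most $\alpha$ of its own latest observations. Controller 2 knows the list through the first position of round $t-s_1+1$. Its other data are at most $s_1+\delta-1\le\alpha$ of its own latest observations.

Fix an internal node $v$ and a controller. As in Appendix B, a decision has no live cell if its known initial segment contains the observation being revealed at $v$. For any other decision, that segment is fixed on $v$. At most $q^j$ of its cells then meet $v$, where $j\le\alpha$ counts its own observations that are not yet fully revealed.

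Each value $j\ge1$ occurs for at most one time $t$. The controller therefore has at most
$$T+\sum_{j=1}^\alpha q^j\ \le\ T+2q^\alpha$$
live cells. So $|L(v)|\le4q^\alpha+2T$, and there are fewer than $q^{2T}$ internal nodes. $\blacksquare$
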